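\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lloo}{\widehat L^{\mathrm{LOO}}_{S,\psi}}
\newcommand{\Lopt}{\widehat L^*_{S,\psi}}
\title{The Sharp Constant in the Leave One Out Bound for Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study deterministic proper leave-one-out prediction with $M$ real-valued
experts on $n$ inputs. The loss is a continuous nondecreasing function of
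absolute error, with values from $0$ to $B$. When the best expert has average
loss $r$, Gao and Qian bounded the excess loss by
$2^{15}(\sqrt{Br\log M/n}+B\log M/n)$ and asked whether the square root can
have coefficient one. We show that it can, at the price of a polylogarithmic
additive term. One rule, which does not know $r$, has excess loss at most
\[
 \sqrt{\frac{Br\log M}{n}}+\frac{CB\log^{10}M}{n}
 \qquad\text{and at most}\qquad
 (1+\varepsilon)\sqrt{\frac{Br\log M}{n}}+\frac{CB\log M}{\varepsilon^9n}
\]
for all $0<\varepsilon\le1$. These bounds hold for absolute, squared and capped
absolute loss. For an arbitrary loss of the above kind, the first holds with
$\log M+\log\log_2 n$ in place of $\log M$ in the additive term only. A matching
lower bound identifies the minimax excess loss asymptotically as
$\sqrt{B\min\{r,B/2\}\log M/n}$, with or without randomization.
\end{abstract}

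\section{Introduction}

A learner sees the predictions of $M$ experts at $n$ inputs, together with all
responses but one. It must predict the missing response by one of the values
proposed at that input. Its leave-one-out (LOO) loss is the average over the
$n$ choices of the missing response. By how much must this average exceed the
loss of the best expert, if the learner may not randomize? The order of the
answer is known. We determine its leading constant.

For binary labels and a class of VC dimension $d$, Haussler, Littlestone, and
Warmuth~\cite{HLW} gave a rule with at most $d$ LOO mistakes on realizable
samples. Mathiasen, Qian, and Zhivotovskiy~\cite{MQZ} obtained
$k+120\sqrt{kd}+7202d$ mistakes when the best classifier makes $k$. For real
responses and bounded Lipschitz strongly convex losses, H{\o}gsgaard,
Rebeschini, and Wegel~\cite{HRW} proved an excess of order $(\log M)/n$. Their
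rule averages the experts' values, so it is not proper.

The closest work is that of Gao and Qian~\cite{GQ}, who treat deterministic
proper rules for every bounded loss that is a continuous nondecreasing function
of absolute error and vanishes at zero. Scale the loss to $[0,1]$ and let $L$ be
the total loss of the best expert. Their main theorem bounds the total excess by
$2^{15}(\sqrt{L\log M}+\log M)$, and they show that this order is optimal. Their
Conjecture~1 proposes the bound $\sqrt{L\log M}+C\log M$.

The coefficient one is familiar from sequential prediction of binary outcomes.
Building on Vovk~\cite{Vovk}, Cesa-Bianchi et al.~\cite{CB} obtained regret
$\sqrt{R\log M}+\frac12\log_2M$ for a randomized forecaster that is given a
bound $R\ge L$. The main obstacle in our setting is to remove the randomness at
a cost of lower order. Of the two methods in~\cite{GQ}, the first costs a
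multiple of $\sqrt{L\log M}$. The second, based on discrepancy theory, has a
cost polynomial in $M$.

We construct a deterministic proper rule with total excess at most
\[
 \sqrt{L\bigl(\log M-\tfrac1{100}\bigr)}
 +C\Lambda\Bigl(1+\frac{L}{\log M}\Bigr)^{9/20}.
\]
Here $\Lambda\le2\log M$ for absolute, squared and capped absolute loss, and
$\Lambda\le\log M+\log\log_2n$ always. The excess is therefore at most
$\sqrt{L\log M}+C\Lambda^{10}$, and at most $\sqrt{L\log M}$ once
$L\ge C\Lambda^{20}\log M$. We also show that no smaller coefficient is
possible. This gives the conjectured coefficient. It does not give the
conjectured additive term in full; Section~\ref{sec:disc} describes the
remaining range.

We use the grouped rounding lemma of~\cite{GQ} and adapt their encoding of
labels by dyadic strips. That lemma rests on the solution of the Koml\'os
conjecture by Guo, Fang, and Lu~\cite{GFL}, in the form of Karingula and
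Lovett~\cite{KL}. Removing randomness from rules that cannot see their own input
was studied for auctions by Aggarwal et al.~\cite{Agg} and by Ben-Zwi, Newman,
and Wolfovitz~\cite{BNW}, and our use of the local lemma follows the approach of
the latter. Our median correction is a version, for ordered predictions, of the
binary forecaster in~\cite{Vovk,CB}. The saving of $1/100$ comes from modifying
the entropy regularizer. Samakhoana and Grimmer~\cite{SG} observed that the
entropic smoothing of the maximum need not be exactly optimal.

\section{Problem setup}

\subsection{Settings and notations}

We work in the model of~\cite{GQ}. Fix $n,M\ge2$ and a trace
$\F=\{f^{(1)},\dots,f^{(M)}\}\subseteq[0,1]^{[n]}$. A sample is
$S=((i,y_i))_{i=1}^n$ with $y_i\in[0,1]$, and $y_{-i}$ lists the labels other
than $y_i$. Call $\psi:[0,1]\to[0,1]$ \emph{admissible} if it is continuous and
nondecreasing, $\psi(0)=0$, and $B=\psi(1)>0$. A deterministic proper rule $A$
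is a family of Borel maps $a_i:[0,1]^{n-1}\to[M]$. At coordinate $i$ it predicts
the value of expert $a_i=a_i(y_{-i})$. Put
\[
 \ell_{i,a}(t)=\frac{\psi(|f^{(a)}(i)-t|)}B,\qquad
 \ell_{i,a}=\ell_{i,a}(y_i),\qquad \ell_i=(\ell_{i,a})_{a\in[M]},\qquad
 L=\min_a\sum_{i=1}^n\ell_{i,a}.
\]
The two averages to be compared are
\[
 \Lloo(A)=\frac Bn\sum_{i=1}^n\ell_{i,a_i},\qquad \Lopt=\frac BnL .
\]
Let $\alpha\ge1$ be the least exponent such that
$\psi(t)\le(t/s)^\alpha\psi(s)$ for all $0<s\le t\le1$, with $\alpha=\infty$ if
there is none. Every concave $\psi$ has $\alpha=1$, and squared loss has
$\alpha=2$. Define
\[
 \Lambda=\log M+\log\min\{\alpha,\log_2n\},\qquad D=\log M-\tfrac1{100}.
\]
The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

For probability vectors, write $h(\rho,\pi)=\|\sqrt\rho-\sqrt\pi\|_2$. The
Cauchy--Schwarz inequality and the bound
$\rho_a\le2\pi_a+2(\sqrt{\rho_a}-\sqrt{\pi_a})^2$ give
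\begin{equation}\label{eq:hell}
 \tfrac12\|\rho-\pi\|_1\le h(\rho,\pi),\qquad
 \sum_a(\rho_a-2\pi_a)_+\le2h(\rho,\pi)^2 .
\end{equation}
The following signing theorem enters through Lemma~\ref{lem:group}.

\begin{theorem}[{\cite[Theorem~1.2]{KL}}]\label{thm:sign}
Any finitely many vectors $u_j\in\mathbb R^d$ of Euclidean norm at most one
admit signs $\varepsilon_j\in\{-1,1\}$ with
$\|\sum_j\varepsilon_ju_j\|_\infty\le36$.
\end{theorem}

\subsection{Main results}

\begin{theorem}[Unit leading constant]\label{thm:main}
For every trace and admissible loss there is a deterministic proper rule $A$,
depending only on $n,\F,\psi$, such that every sample satisfies
\begin{equation}\label{eq:main}
 \Lloo(A)-\Lopt\le
 \sqrt{\frac{B\Lopt(\log M-\frac1{100})}{n}}
 +C\,\frac{B\Lambda}{n}\Biggl(1+\frac{n\Lopt}{B\log M}\Biggr)^{9/20}.
\end{equation}
Consequently, for all $0\le\varepsilon\le1$,
\begin{equation}\label{eq:eps}
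 \Lloo(A)-\Lopt\le(1+\varepsilon)\sqrt{\frac{B\Lopt\log M}{n}}
 +C\,\frac Bn\cdot\frac{\Lambda^{10}}{(1+\varepsilon\log M)^9}.
\end{equation}
The last term can be omitted when $n\Lopt/B\ge C\Lambda^{20}\log M$.
\end{theorem}

The second theorem shows that the leading term is exact. Define the minimax
excess loss
\[
 \mathcal V=\sup_{|\F|=M}\ \inf_{A\ \text{deterministic, proper}}\
 \sup_{S:\,\Lopt\le r}\bigl(\Lloo(A)-\Lopt\bigr).
\]

\begin{theorem}[Exact minimax constant]\label{thm:minimax}
Let $0<r\le B$ and $r'=\min\{r,B/2\}$. Along any sequence of parameters
$(n,M,\psi,r)$ with $M\to\infty$ and
$\frac{nr'}{B\log M}\bigl(\frac{\log M}{\Lambda}\bigr)^{20}\to\infty$,
\[
 \mathcal V=(1+o(1))\sqrt{\frac{Br'\log M}{n}} .
\]
The same holds if the infimum includes randomized proper rules, evaluated in
expectation on each sample.
\end{theorem}

For bounded $\alpha$, the second condition just says that $B(\log M)/n$ is
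negligible compared with the square root.

\subsection{Proof architecture}

Section~\ref{sec:ew} gives a randomized forecaster with the right constant.
Section~\ref{sec:round} collects the rounding tools, and
Section~\ref{sec:proof} removes the randomness in two stages.

A deterministic \emph{base rule} reproduces all but a small fraction of the
forecaster's distribution. It works in blocks and encodes labels relative to the
weights at the start of the block, so its rounding cost does not depend on $M$.
It must restart when the weights move. We learn slightly faster inside a block
than across blocks, and the resulting gain pays for each such restart. The
remaining fraction is rounded once for the whole sample by the local lemma. It
has small variance, so its cost is of lower order. Section~\ref{sec:disc} proves
Theorem~\ref{thm:minimax}.

\section{Exponential weights with a median correction}\label{sec:ew}

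For a probability vector $\rho$ on $[M]$, put $V(\rho)=3/16$ if
$\max_a\rho_a\ge3/4$, and $V(\rho)=1/4$ otherwise. The $\rho$-mass $x$ of any
set of experts satisfies $x(1-x)\le V(\rho)$.

\begin{lemma}[Median of three]\label{lem:median}
Fix $i$, $\rho$, and $0<\beta\le1$. Draw three experts independently from
$\rho$, sort them by their predictions at $i$ with ties broken by index, and let
$\rho^{\mathrm{med}}$ be the law of the middle one. Put
\[
 p=(1-\tfrac\beta2)\rho+\tfrac\beta2\rho^{\mathrm{med}},\qquad
 m=-\frac1\beta\log\sum_a\rho_ae^{-\beta\ell_{i,a}} .
\]
Whatever the label $y_i$,
\[
 \ip{\rho}{\ell_i}\le(1+\beta)m,\qquad
 \ip{\rho}{\ell_i}\le(1+\beta^2)m+\tfrac\beta2V(\rho),\qquad
 \ip{p}{\ell_i}\le(1+\beta V(\rho)+\beta^2)m .
\]
\end{lemma}

\begin{proof}
Write $\mu=\ip\rho{\ell_i}$. Convexity gives
$e^{-\beta m}\le1-(1-e^{-\beta})\mu$. Hence
$\beta m\ge(1-e^{-\beta})\mu\ge\beta\mu/(1+\beta)$, which is the first claim.
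For $|x|\le\beta$ we have $e^x\le1+x+(\frac12+\frac\beta4)x^2$. Apply this to
$x=\beta(\mu-\ell_{i,a})$ and use $\Var_\rho(\ell_i)\le\mu\le2m$ to get
\begin{equation}\label{eq:second}
 \mu-\tfrac\beta2\Var_\rho(\ell_i)\le(1+\tfrac{\beta^2}2)m .
\end{equation}
Let $\chi_s$ be the indicator of $\{a:\ell_{i,a}>s\}$, so that
$\ell_i=\int_0^1\chi_s\,ds$. Variance is convex, so
$\Var_\rho(\ell_i)\le\int_0^1\Var_\rho(\chi_s)\,ds\le V(\rho)$. The second claim
follows.

Since $\psi$ is nondecreasing, $\{a:\ell_{i,a}>s\}$ is a disjoint union of a
left tail and a right tail in the order of the predictions. If their
$\rho$-masses are $x$ and $x'$, then $\Var_\rho(\chi_s)\le x(1-x)+x'(1-x')$. The
middle draw falls in a tail of mass $x$ with probability $3x^2-2x^3$. Therefore
\[
 p(\text{tail})+\tfrac\beta2x(1-x)=x+\beta x^2(1-x)\le(1+\beta V(\rho))x .
\]
Adding the two tails and integrating over $s$ gives
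$\ip p{\ell_i}+\frac\beta2\Var_\rho(\ell_i)\le(1+\beta V(\rho))\mu$. Together
with \eqref{eq:second} and the first claim, this proves the third.
\end{proof}

When one expert has most of the weight, $V(\rho)$ is smaller and a larger
learning rate is affordable. To exploit this, define
\[
 \Omega(\pi)=\log M+\sum_a\Bigl[\pi_a\log\pi_a-\tfrac14(\pi_a-\tfrac45)_+^2\Bigr],
 \qquad
 \Phi_\gamma(k)=\min_\pi\Bigl\{\sum_{i\le k}\ip\pi{\ell_i}
 +\frac{\Omega(\pi)}\gamma\Bigr\},
\]
where $\pi$ ranges over probability vectors. The function $\Omega$ is symmetric
and strictly convex. It equals $0$ at the uniform vector and $D$ at the
vertices, so $0\le\Omega\le D$. Thus
\begin{equation}\label{eq:phi}
 \Phi_\gamma(0)=0,\qquad 0\le\Phi_\gamma(k)-\Phi_\gamma(k-1)\le1,\qquad
 \Phi_\gamma(n)\le L+D/\gamma .
\end{equation}

From now on $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small
universal constant, and
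\[
 \zeta=\gamma^{0.11}.
\]
The \emph{forecaster started after coordinate $b$} is defined as follows. Let
$\pi$ attain $\Phi_\gamma(b)$. It is unique and has positive entries. Put
$\gamma'=4\gamma/3$ if $\max_a\pi_a\ge7/9$, and $\gamma'=\gamma$ otherwise. Set
\[
 \beta=\frac{\gamma'}{1-\zeta}\le2\gamma,\qquad
 \rho_{i,a}\propto\pi_a\exp\Bigl(-\beta\sum_{b<j<i}\ell_{j,a}\Bigr)\quad(i>b).
\]
Let $p_i$ and $m_i$ be given by Lemma~\ref{lem:median} for $\rho_i$ and $\beta$.

\begin{lemma}[Gain from movement]\label{lem:gain}
Let $k>b$, and suppose $h(\rho_i,\pi)\le\zeta$ for all $b<i\le k$. Then
$\beta V(\rho_i)\le\gamma/(4(1-\zeta))$ for these $i$, and
\[
 \frac{\zeta}{2\gamma}\,h(\rho_{k+1},\pi)^2
 \le\Phi_\gamma(k)-\Phi_\gamma(b)-\sum_{b<i\le k}m_i
 \le\frac{4\zeta}\gamma .
\]
\end{lemma}

\begin{proof}
If $\gamma'=4\gamma/3$, then $\max_a\rho_{i,a}\ge7/9-\zeta\ge3/4$ by
\eqref{eq:hell}. So $\gamma'V(\rho_i)\le\gamma/4$ in both cases, which is the
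first claim.

Put $\rho=\rho_{k+1}$ and $X=\sum_{b<i\le k}\ell_i$. One update changes each
weight by a factor in $[e^{-\beta},e^\beta]$, so
$h(\rho,\pi)\le\zeta+\beta\le2\zeta$. For $\lambda>0$ let
\[
 F(\lambda)=\min_{\pi'}\Bigl\{\ip{\pi'}X+\frac{\KL(\pi'\|\pi)}\lambda\Bigr\}
 =-\frac1\lambda\log\sum_a\pi_ae^{-\lambda X_a}.
\]
Telescoping gives $F(\beta)=\sum_{b<i\le k}m_i$. For $0<s\le1$, the minimizer
for $F(s\beta)$ has entries $\pi_a^{1-s}\rho_a^s/Z_s$, and
\begin{equation}\label{eq:renyi}
 F(s\beta)-F(\beta)=-\frac{\log Z_s}{s\beta},\qquad
 Z_s=\sum_a\pi_a^{1-s}\rho_a^s\ge\sum_a\min\{\pi_a,\rho_a\}\ge1-2\zeta .
\end{equation}

We claim that
\begin{equation}\label{eq:sandwich}
 F(\gamma')\le\Phi_\gamma(k)-\Phi_\gamma(b)\le F(\gamma).
\end{equation}
Let $\mathcal B$ be the Bregman divergence of $\Omega$. By first-order
optimality of $\pi$, the middle term equals
$\min_{\pi'}\{\ip{\pi'}X+\mathcal B(\pi',\pi)/\gamma\}$. Moreover,
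\[
 0\le\KL(\pi'\|\pi)-\mathcal B(\pi',\pi)\le\tfrac14\|\pi'-\pi\|_2^2
 \le\tfrac18\|\pi'-\pi\|_1^2\le\tfrac14\KL(\pi'\|\pi).
\]
The last two steps use $\sum_a(\pi'_a-\pi_a)=0$ and Pinsker's inequality. Hence
the middle term of \eqref{eq:sandwich} lies between $F(4\gamma/3)$ and
$F(\gamma)$. It remains to treat $\gamma'=\gamma$. Then all entries of $\pi$ are
below $7/9$, and those of the minimizer for $F(\gamma)$ are at most
$(7/9+2\zeta)/(1-2\zeta)<4/5$. So $\mathcal B(\cdot,\pi)=\KL(\cdot\|\pi)$ near
this minimizer. By convexity it minimizes both objectives, and
\eqref{eq:sandwich} follows.

The upper bound of the lemma now follows from \eqref{eq:renyi} with
$s=\gamma/\beta$, since $-\log(1-2\zeta)\le4\zeta$. For the lower bound take
$s=1-\zeta$. The weighted AM--GM inequality gives
\[
 Z_{1-\zeta}\le\sum_a\bigl[2\zeta\sqrt{\pi_a\rho_a}+(1-2\zeta)\rho_a\bigr]
 =1-\zeta h(\rho,\pi)^2 .
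\]
Thus $F(\gamma')-F(\beta)\ge\zeta h(\rho,\pi)^2/\gamma'$, and
$\gamma'\le2\gamma$.
\end{proof}

\section{Grouped rounding and local rounding}\label{sec:round}

The first tool is the finite case of a lemma that Gao and Qian derive from
Theorem~\ref{thm:sign}.

\begin{lemma}[Grouped rounding, {\cite[Lemma~4.1]{GQ}}]\label{lem:group}
Consider finitely many rows $z$ and groups $g$. Each group has a finite set of
actions and a probability vector $q_g$ on that set. Let real coefficients
$c_{zga}$ satisfy $\sum_z(c_{zga}-c_{zga'})^2\le D_1^2$ for every group $g$ and
all its actions $a,a'$, where $D_1\ge0$. Then one can choose an action $a_g$ in
each group so that every row satisfies
\[
 \Bigl|\sum_gc_{z,g,a_g}-\sum_{g,a}q_{ga}c_{zga}\Bigr|\le36D_1 .
\]
\end{lemma}

The cost of the second tool depends on a variance, and only logarithmically on
the number of labels. We use the Lov\'asz local lemma in the following
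form~\cite[Lemma~5.1.1]{AS}. Take finitely many events determined by independent
variables, and numbers $x_{\mathcal E}\in[0,1)$. Suppose
$\mathbb P(\mathcal E)\le x_{\mathcal E}\prod(1-x_{\mathcal E'})$ for each event
$\mathcal E$, where the product runs over the other events that share a variable
with it. Then some outcome avoids all the events.

\begin{lemma}[Local rounding]\label{lem:local}
Let $Q\ge2$ and $0<\lambda\le1$. Let $Y_1,\dots,Y_n$ be sets of size at most
$Q$, and let $\mathcal Y\subseteq\prod_iY_i$. Attach independent finite-valued
random variables to the pairs $(i,y_{-i})$. For $y\in\mathcal Y$, let
$\xi_{y,i}\in[-1,1]$ be a function of the variable attached to $(i,y_{-i})$, and
suppose $\sum_i\|\xi_{y,i}\|_\infty\le Q$. Then some outcome satisfies
\[
 \sum_{i\in I}\xi_{y,i}\le
 \sum_{i\in I}\bigl(\E\xi_{y,i}+\lambda\E\xi_{y,i}^2\bigr)+\frac{50\log Q}\lambda
\]
for every $y\in\mathcal Y$ and every interval $I\subseteq[n]$.
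\end{lemma}

\begin{proof}
Fix $y$ and omit it from the notation. Put $\omega_i=\|\xi_i\|_\infty$. For
$k\ge0$, let \emph{layer} $k$ consist of the indices with
$Q^{-2k-2}<\omega_i\le Q^{-2k}$. It has at most $Q^{2k+3}$ members, and hence at
most $Q^{4k+6}$ distinct nonempty intersections $T$ with intervals. Set
$\lambda_0=\lambda$, $\lambda_k=Q^{2k-2}$ for $k\ge1$, and $x_k=Q^{-5k-14}$. To
each triple $(y,k,T)$ attach the number $x_k$ and the event
\[
 \sum_{i\in T}\bigl(\xi_i-\E\xi_i-\lambda_k\E\xi_i^2\bigr)
 >\frac{\log(1/x_k)+|T|Q^{-5}}{\lambda_k}.
\]
On layer $k$ we have $|\lambda_k\xi_i|\le1$, so
$\E e^{\lambda_k\xi_i}\le\exp(\lambda_k\E\xi_i+\lambda_k^2\E\xi_i^2)$. By
independence and Markov's inequality, the event has probability at most
$x_k\exp(-|T|Q^{-5})$.

A variable is used by at most $Q$ samples, so it occurs in at most $Q^{4j+7}$
events of layer $j$. Since $1-x_j\ge e^{-2x_j}$, the product in the local lemma
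is at least
\[
 \exp\Bigl(-2|T|\sum_{j\ge0}x_jQ^{4j+7}\Bigr)\ge\exp(-4|T|Q^{-7})
 \ge\exp(-|T|Q^{-5}).
\]
So some outcome avoids all the events.

For this outcome, sum the resulting inequalities over the layers of $I$. On a
layer $k\ge1$, both $\lambda_k\E\xi_i^2$ and $Q^{-5}/\lambda_k$ are at most
$\omega_i/Q$, so these terms total at most $2$. Also
$\sum_{k\ge1}\log(1/x_k)/\lambda_k\le28\log Q$. The right side for layer $0$ is
at most $(14\log Q+1)/\lambda$. These three quantities add up to at most
$50(\log Q)/\lambda$.
\end{proof}

To apply Lemma~\ref{lem:local} we need finite label sets. This is the only place
where $\Lambda$ enters.

\begin{lemma}[Representative labels]\label{lem:labels}
For each $i$ and $0<\kappa\le1$ there are a set $Y_i\subseteq[0,1]$ with
$\log|Y_i|=O(\Lambda+\log(1/\kappa))$, a Borel map $t\mapsto\tilde t$ from
$[0,1]$ to $Y_i$, and offsets $o_i(t)\ge0$ such that
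\[
 |\ell_{i,a}(t)-\ell_{i,a}(\tilde t)-o_i(t)|\le\kappa\ell_{i,a}(t)+2/n
 \qquad\text{for all }t\text{ and }a .
\]
\end{lemma}

\begin{proof}
We give two constructions and use the smaller one.

For the first, consider the integers
$\lfloor\log_{1+\kappa}\max\{\ell_{i,a}(t),1/n\}\rfloor$, $a\in[M]$. Each takes
$O(\kappa^{-1}\log_2n)$ values and is monotone in $t$ on either side of
$f^{(a)}(i)$. So $[0,1]$ splits into $O(M\kappa^{-1}\log_2n)$ intervals,
possibly single points, on which all of them are constant. One representative
from each interval, with $o_i=0$, satisfies the inequality.

For the second, assume $\alpha<\infty$ and rescale $\psi$ so that $B=1$. Put
$\sigma=\kappa/(10\alpha)$, so that $(1+2\sigma)^\alpha\le1+\kappa/4$. Cut
$[0,1]$ at the predictions and at the midpoints between consecutive
predictions. This gives at most $2M$ intervals, each having an endpoint $x$ that
is a nearest prediction for all its labels. Parametrize such an interval by
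$s=|t-x|$, and note that $\ell_{i,a}(t)\ge\psi(s)$ for all $a$.

For each expert with $d=|f^{(a)}(i)-x|>0$, make $O(\sigma^{-2})$ further cuts.
Divide the range $s\le\sigma d$ into pieces on which $\psi(s)$ varies by at most
$\sigma\psi(d)$. Divide the range $\sigma d\le s\le d/\sigma$ into pieces on
which $s$ varies by a factor at most $1+\sigma$. The common refinement has
$O(M^2\sigma^{-2})$ pieces in total. Represent each piece by its endpoint
$\tilde t$ nearest to $x$, with parameter $\tilde s\le s$, and put
$o_i(t)=\psi(s)-\psi(\tilde s)$. For a given expert there are three cases.
\begin{itemize}
\item The piece lies in $s\le\sigma d$. The distances from the expert's
prediction to $t$ and to $\tilde t$ are within a factor $1+2\sigma$, so
$|\ell_{i,a}(t)-\ell_{i,a}(\tilde t)|\le\frac\kappa4\ell_{i,a}(t)$. Also
$o_i(t)\le\sigma\psi(d)\le2\sigma\ell_{i,a}(t)$.
\item The piece lies in $\sigma d\le s\le d/\sigma$. The two distances are at
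least $\tilde s$ and differ by at most $\sigma\tilde s$, so the same bound on
the difference of losses holds. Also
$o_i(t)\le\frac\kappa4\psi(s)\le\frac\kappa4\ell_{i,a}(t)$.
\item The piece lies in $s\ge d/\sigma$, which covers $d=0$. Both
$\ell_{i,a}(t)-\psi(s)$ and $\ell_{i,a}(\tilde t)-\psi(\tilde s)$ lie in
$[0,\frac\kappa4\psi(s)]$.
\end{itemize}
In each case the error is at most $\kappa\ell_{i,a}(t)$.
\end{proof}

\section{Proof of the sharp inequality}\label{sec:proof}

We first fix the learning rate. The guarantee is proved on every interval, which
will let us pass between two rates in Section~\ref{sec:complete}.

\begin{proposition}\label{prop:fixed}
Let $0<\gamma\le\gamma_0$ and $R=4D/\gamma^2$. There is a deterministic proper
rule such that, on every sample with $L\le2R$ and for all $0\le u\le v\le n$,
\begin{equation}\label{eq:fixed}
 \sum_{u<i\le v}\ell_{i,a_i}\le
 \Bigl(1+\frac\gamma4\Bigr)\bigl(\Phi_\gamma(v)-\Phi_\gamma(u)\bigr)
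 +O(\Lambda\gamma^{-0.9}).
\end{equation}
If $n\le2R$, there is also a deterministic proper rule with
$\sum_i\ell_{i,a_i}\le\Phi_\gamma(n)+\gamma n/8+O(\Lambda\gamma^{-0.9})$ on
every sample.
\end{proposition}

Write $\Phi=\Phi_\gamma$, and take the sets $Y_i$ from Lemma~\ref{lem:labels}
with $\kappa=1/R$. Until further notice each label $y_i$ lies in $Y_i$. The
rules are defined on all such samples, and the estimates concern the set
$\mathcal Y$ of those with $\Phi(n)\le4R$. Put
\[
 \eta=\zeta^3\gamma=\gamma^{1.33},\qquad
 \Delta=\frac{\zeta^3}{2\gamma}=\frac{\gamma^{-0.67}}2,\qquad
 \delta=27\zeta^2,
\]
and let $\theta=2^J$ be the power of two in $[\gamma^{-2},2\gamma^{-2})$. Then
$\Delta\le\eta\theta$ and $2\gamma\eta\theta\le\zeta^2$. Both $\Delta$ and
$\zeta/\gamma$ are $O(\zeta\gamma R)$.

\subsection{The base rule}

We divide $[n]$ into consecutive blocks. On a block that starts after coordinate
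$b$, the quantities $\pi,\beta,\rho_i,p_i,m_i$ are those of the forecaster
started after $b$.

\paragraph{Step one. Encode the labels and end the block.}
Fix $i>b$. Let $x^-$ be the least prediction with
$\pi\{a:f^{(a)}(i)\le x^-\}\ge4\zeta^2$, and $x^+$ the greatest with
$\pi\{a:f^{(a)}(i)\ge x^+\}\ge4\zeta^2$. Let $\mathcal C_i$ be the set of
experts whose prediction lies in $[x^-,x^+]$. Its $\pi$-mass is at least
$1-8\zeta^2$.

For $t\in Y_i$, let $w\in\{1,\frac12,\frac14,\dots\}$ be determined by
\[
 w/2<\max\Bigl\{1/n,\ \max_{a\in\mathcal C_i}\ell_{i,a}(t)\Bigr\}\le w .
\]
The signed losses $\operatorname{sgn}(t-f^{(a)}(i))\ell_{i,a}(t)$ are
nondecreasing in $t$. Let $G_i(t)\in[-1,1]$ be their $\pi$-average. The
\emph{symbol} of $t$ is $(w,\lfloor G_i(t)/(\eta w)\rfloor)$. There are at most
$4/(\eta w)$ symbols with a given $w$.

For a symbol $z_i$, let $w_i$ be its first component. Let $c_{i,a}$ be the
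largest value of $\ell_{i,a}(t)$ over the labels $t\in Y_i$ with this symbol. If
$y_i$ has symbol $z_i$, then
\begin{equation}\label{eq:bracket}
 \ell_i\le c_i,\qquad c_{i,a}\le w_i\ \ (a\in\mathcal C_i),\qquad
 \ip\pi{c_i-\ell_i}\le\eta w_i .
\end{equation}
To see the last inequality, let $t^-\le t^+$ be the extreme labels with this
symbol. Each $c_{i,a}-\ell_{i,a}$ is at most the increase of the signed loss of
$a$ from $t^-$ to $t^+$. The $\pi$-average of these increases is
$G_i(t^+)-G_i(t^-)\le\eta w_i$.

The block ends at the first $k>b$ for which
\[
 h(\rho_{k+1},\pi)>\zeta,\qquad\text{or}\quad\sum_{b<i\le k}w_i\ge\theta,
 \qquad\text{or}\quad k=n .
\]
The labels before $i$ therefore determine the start of the block containing $i$,
as well as $\pi$ and $p_i$. Every $i$ in the block satisfies
$h(\rho_i,\pi)\le\zeta$ and $\sum_{b<j<i}w_j<\theta$. So Lemma~\ref{lem:gain}
applies to every prefix of every block. In particular,
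$\sum_{i=1}^nm_i\le\Phi(n)\le4R$.

If $y_i\le(x^-+x^+)/2$, every expert predicting at least $x^+$ has loss at least
$\max_{a\in\mathcal C_i}\ell_{i,a}$. Otherwise this holds for every expert
predicting at most $x^-$. By the triangle inequality for $\|\cdot\|_2$, each of
these two sets has $\rho_i$-mass at least $(2\zeta-\zeta)^2$. Hence
$\zeta^2\max_{a\in\mathcal C_i}\ell_{i,a}\le\ip{\rho_i}{\ell_i}\le2m_i$, and
\begin{equation}\label{eq:wsum}
 \sum_{i=1}^nw_i\le2+16R/\zeta^2 .
\end{equation}

\paragraph{Step two. Recover most of the forecaster from the symbols.}
For $i>b$ define
\[
 \bar\rho_{i,a}\propto\pi_a\exp\Bigl(-\beta\sum_{b<j<i}c_{j,a}\Bigr),\qquad
 q'_{i,a}=\mathbf 1\{a\in\mathcal C_i\}\min\{\bar\rho_{i,a},2\pi_a\},\qquad
 q_i=\frac{q_i'}{\|q_i'\|_1},
\]
where $\bar\rho_i$ is a probability vector. Given $b$ and $\pi$, the vector
$q_i$ depends only on the symbols before $i$. We claim that every $i$ in the
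block satisfies
\begin{equation}\label{eq:dom}
 q_i\le4\pi,\qquad p_i\ge(1-\delta)q_i
\end{equation}
coordinatewise.

Put $X=\sum_{b<j<i}(c_j-\ell_j)\ge0$ and $Z=\sum_a\rho_{i,a}e^{-\beta X_a}\le1$.
Then $Z\bar\rho_{i,a}=\rho_{i,a}e^{-\beta X_a}\le\rho_{i,a}$. By
\eqref{eq:hell} and \eqref{eq:bracket},
\[
 1-Z\le2\beta\ip\pi X+2\zeta^2\le2\beta\eta\theta+2\zeta^2\le4\zeta^2 .
\]
Next, $\min\{\bar\rho_{i,a},2\pi_a\}\ge Z\bar\rho_{i,a}-(\rho_{i,a}-2\pi_a)_+$.
Sum this over $a$ and remove the experts outside $\mathcal C_i$, which
contribute at most $16\zeta^2$. We obtain
$\|q_i'\|_1\ge Z-2\zeta^2-16\zeta^2\ge1-22\zeta^2$, so $q_i\le4\pi$. Finally,
\[
 p_i\ge(1-\tfrac\beta2)\rho_i\ge(1-\zeta^2)Z\|q_i'\|_1\,q_i\ge(1-27\zeta^2)q_i .
\]

\paragraph{Step three. Round all prefixes of a block at once.}
For a sequence of symbols $z=(z_{b+1},\dots,z_n)$, put
$P_i=\lfloor\sum_{b<j<i}w_j\rfloor$. We apply Lemma~\ref{lem:group} to the
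following table. A row is a pair $(z,T)$, where $T$ is a dyadic subinterval of
$\{0,\dots,\theta-1\}$. A group is a pair $(i,s)$, where $s$ is a sequence of
symbols with coordinate $i$ omitted. Its actions are the experts in
$\mathcal C_i$, with probabilities $q_i$. The coefficient of action $a$ in row
$(z,T)$ is
\[
 \mathbf 1\{z_{-i}=s\}\,\mathbf 1\{P_i\in T\}\,c_{i,a},
\]
with $c_{i,a}$ read from $z_i$. Both $q_i$ and $P_i$ are determined by $s$. A
group thus meets at most $J+1$ rows for each symbol $z_i$. By
\eqref{eq:bracket}, the squared distance between two of its columns is at most
\[
 (J+1)\sum_{w=1,\frac12,\frac14,\dots}\frac4{\eta w}\,w^2=\frac{8(J+1)}\eta .
\]
For each pair $(b,\pi)$ that can occur, fix one choice of actions given by the
lemma. On the actual sample, let $e_i\in\mathcal C_i$ be the action of the group
$(i,z_{-i})$ in the table of the block containing $i$. It is a function of
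$y_{-i}$, and it defines the base rule.

Consider a prefix $\{b+1,\dots,k\}$ of the block. The set $\{0,\dots,P_k-1\}$ is
a disjoint union of at most $J$ dyadic intervals. The indices of the prefix with
$P_i=P_k$ have $\sum w_i\le2$. Therefore
\[
 \Bigl|\sum_{b<i\le k}\bigl(c_{i,e_i}-\ip{q_i}{c_i}\bigr)\Bigr|
 \le36J\sqrt{\frac{8(J+1)}\eta}+2
 =O\bigl(\gamma^{-0.665}\log^{3/2}(1/\gamma)\bigr).
\]
This is at most $\Delta/2$ when $\gamma_0$ is small. Subtract two prefixes, and
use $\ip{q_i}{c_i-\ell_i}\le4\eta w_i$, which follows from \eqref{eq:bracket}
and \eqref{eq:dom}. Every interval $I'$ inside one block then satisfies
\begin{equation}\label{eq:block}
 \sum_{i\in I'}\bigl(\ell_{i,e_i}-\ip{q_i}{\ell_i}\bigr)
 \le\Delta+4\eta\sum_{i\in I'}w_i .
\end{equation}

\paragraph{Step four. Pay for the restarts.}
Let $I=\{u+1,\dots,v\}$. Let $K$ count the blocks contained in $I$ that end with
$h(\rho_{k+1},\pi)>\zeta$. Apart from these, and from the first and last blocks
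meeting $I$, every block meeting $I$ has $\sum w_i\ge\theta$. So at most
$K+2+\theta^{-1}\sum_{i=1}^nw_i$ blocks meet $I$. By \eqref{eq:block},
\eqref{eq:wsum}, and $\Delta\le\eta\theta$,
\begin{equation}\label{eq:cost}
 \sum_{i\in I}\bigl(\ell_{i,e_i}-\ip{q_i}{\ell_i}\bigr)
 \le(K+2)\Delta+5\eta\sum_{i=1}^nw_i= K\Delta+O(\zeta\gamma R).
\end{equation}

Now apply the lower bound of Lemma~\ref{lem:gain} to each block meeting $I$,
truncated at $v$. Each of the $K$ blocks gains at least $\Delta$. If the first
block has a part before $I$, remove that part using the upper bound of the
lemma. This gives
\begin{equation}\label{eq:credit}
 \sum_{i\in I}m_i\le\Phi(v)-\Phi(u)-K\Delta+4\zeta/\gamma .
\end{equation}

By \eqref{eq:dom}, the vector $\nu_i=p_i-(1-\delta)q_i$ is nonnegative, and its
total mass is $\delta$. Put
\[
 H_i=(1-\delta)\ell_{i,e_i}+\ip{\nu_i}{\ell_i}
 =\ip{p_i}{\ell_i}+(1-\delta)\bigl(\ell_{i,e_i}-\ip{q_i}{\ell_i}\bigr).
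\]
Lemmas~\ref{lem:median} and~\ref{lem:gain} give
$\ip{p_i}{\ell_i}\le(1+\gamma/4+O(\zeta\gamma))m_i$. When we add
\eqref{eq:cost} to $1+\gamma/4$ times \eqref{eq:credit}, the terms $K\Delta$
have a nonpositive sum. Hence
\begin{equation}\label{eq:H}
 \sum_{i\in I}H_i\le\Bigl(1+\frac\gamma4\Bigr)\bigl(\Phi(v)-\Phi(u)\bigr)
 +O(\zeta\gamma R).
\end{equation}

\subsection{The remaining randomness}

\paragraph{A rare departure from the base rule.}
Put $\lambda=\gamma/\zeta$. Both $e_i$ and $\nu_i$ are functions of $y_{-i}$.
Call an expert $a$ \emph{retained} at $i$ if $\nu_{i,a}\ge\gamma^2/M$. The
retained experts have total $\nu_i$-mass at least $\delta-\gamma^2$.

Independently for each pair $(i,y_{-i})$, draw an expert $a_i$ as follows.
Choose each retained $a$ with probability $\nu_{i,a}/(1+\lambda)$, and choose
$e_i$ with the remaining probability. Let $\xi_{y,i}=\ell_{i,a_i}-\ell_{i,e_i}$.
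Since $(\ell_{i,a}-\ell_{i,e_i})^2\le\ell_{i,a}+\ell_{i,e_i}$,
\begin{align*}
 \ell_{i,e_i}+\E\xi_{y,i}+\lambda\E\xi_{y,i}^2
 &\le\ell_{i,e_i}+\sum_{a\text{ retained}}\nu_{i,a}
   \Bigl(\ell_{i,a}-\frac{1-\lambda}{1+\lambda}\ell_{i,e_i}\Bigr)\\
 &\le H_i+(2\lambda\delta+\gamma^2)\ell_{i,e_i}
 \le(1+O(\zeta\gamma))H_i .
\end{align*}
The last step uses $\lambda\delta=27\zeta\gamma$ and $\ell_{i,e_i}\le2H_i$.

A retained expert has loss at most $M\gamma^{-2}H_i$, and so does $e_i$. By
\eqref{eq:H}, $\sum_i\|\xi_{y,i}\|_\infty=O(MR\gamma^{-2})$ on $\mathcal Y$. Thus
Lemma~\ref{lem:local} applies with $\log Q=O(\Lambda+\log(1/\gamma))$. Fix the
outcome it provides. Each $a_i$ is now a deterministic function of $y_{-i}$, and
on $\mathcal Y$,
\[
 \sum_{i\in I}\ell_{i,a_i}\le\sum_{i\in I}H_i+O(\zeta\gamma R)
 +O\Bigl(\frac\zeta\gamma\bigl(\Lambda+\log(1/\gamma)\bigr)\Bigr).
\]
We have $\zeta/\gamma=\gamma^{-0.89}$ and $\zeta\gamma R=4D\gamma^{-0.89}$, so
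both error terms are $O(\Lambda\gamma^{-0.9})$. With \eqref{eq:H}, this proves
\eqref{eq:fixed} on $\mathcal Y$.

\paragraph{Arbitrary labels.}
On a general sample, apply this rule to the representatives of the observed
labels. The resulting maps are Borel, since the sets $Y_i$ are finite. Suppose
$L\le2R$, so that $\Phi(n)\le3R$ by \eqref{eq:phi}. Let $\widetilde\Phi$ be the
potential of the representative sample. Since $\Omega\ge0$,
Lemma~\ref{lem:labels} gives, for every $k$,
\[
 \Bigl|\widetilde\Phi(k)+\sum_{i\le k}o_i(y_i)-\Phi(k)\Bigr|
 \le\kappa\Phi(k)+2\le5 .
\]
In particular, the representative sample belongs to $\mathcal Y$. The same lemma
and $o_i\ge0$ give
\begin{align*}
 (1-\kappa)\sum_{i\in I}\ell_{i,a_i}(y_i)
 &\le\sum_{i\in I}\bigl(\ell_{i,a_i}(\tilde y_i)+o_i(y_i)\bigr)+2\\
 &\le\Bigl(1+\frac\gamma4\Bigr)\bigl(\Phi(v)-\Phi(u)\bigr)
 +O(\Lambda\gamma^{-0.9}).
\end{align*}
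As $\kappa\Phi(n)\le3$, dividing by $1-\kappa$ proves \eqref{eq:fixed}.

For the last assertion of Proposition~\ref{prop:fixed}, repeat the construction
with $p_i=\rho_i$. Inequality \eqref{eq:dom} still holds. In step four, use the
second inequality of Lemma~\ref{lem:median}, which gives
$\ip{p_i}{\ell_i}\le(1+4\gamma^2)m_i+\gamma/8+O(\zeta\gamma)$. Since $n\le2R$,
the right side of \eqref{eq:H} for $I=[n]$ becomes
$\Phi(n)+\gamma n/8+O(\zeta\gamma R)$. The other steps are unchanged. This
proves Proposition~\ref{prop:fixed}.

\subsection{Complete proof}\label{sec:complete}

It remains to choose $\gamma$ without knowing $L$. A doubling scheme would lose
a constant factor. Instead each coordinate estimates $L$ from its observed
labels. A slowly moving threshold confines the effect of disagreements between
these estimates to one short interval.

\paragraph{One rule for all samples.}
Fix a universal integer $s_0\ge2$ with $2/s_0^2\le\gamma_0$. For integers
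$s\ge s_0$ put
\[
 \gamma_s=2/s^2,\qquad R_s=4D/\gamma_s^2=Ds^4,\qquad\Phi_s=\Phi_{\gamma_s},
\]
and let $A^{(s)}$ be a rule satisfying \eqref{eq:fixed} for $\gamma_s$. Write
$L_{-i}=\min_a\sum_{j\ne i}\ell_{j,a}$, so that $L-1\le L_{-i}\le L$. At
coordinate $i$, the rule $A$ follows $A^{(s)}$ for the least $s\ge s_0$ with
\begin{equation}\label{eq:test}
 L_{-i}+1+\Phi_s(i-1)/s\le R_s .
\end{equation}
The left side is a continuous function of $y_{-i}$, so $A$ is Borel. The next
paragraph shows that such an index exists.

\paragraph{Only two indices occur.}
Fix a sample, and let $s\ge s_0$ now be the least index with $L\le R_s$. No
smaller index passes \eqref{eq:test}. By \eqref{eq:phi},
$\Phi_{s+1}(n)\le L+D(s+1)^2/2\le2R_s$. So the index $s+1$ always passes,
because
\[
 L_{-i}+1+\frac{\Phi_{s+1}(i-1)}{s+1}\le R_s+1+2Ds^3\le R_{s+1}.
\]
Let $u$ be the number of coordinates with $L+1+\Phi_s(i-1)/s\le R_s$, and $v$
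the number with $L+\Phi_s(i-1)/s\le R_s$. Both sets are initial segments of
$[n]$, and $u\le v$. Coordinates $i\le u$ use $s$, and coordinates $i>v$ use
$s+1$. If $u<v$, the definitions give $\Phi_s(v-1)-\Phi_s(u)<s$. In all cases
$\Phi_s(v)-\Phi_s(u)\le s+1$.

\paragraph{The total loss.}
The loss of $A$ is at most that of $A^{(s)}$ on $i\le v$ plus that of
$A^{(s+1)}$ on $i>u$. Also $\Phi_{s+1}\ge\Phi_s$, since $\Omega\ge0$. By
\eqref{eq:fixed},
\begin{align*}
 \sum_{i=1}^n\ell_{i,a_i}
 &\le\Bigl(1+\frac1{2s^2}\Bigr)
   \bigl(\Phi_s(v)+\Phi_{s+1}(n)-\Phi_{s+1}(u)\bigr)+O(\Lambda s^{9/5})\\
 &\le\Bigl(1+\frac1{2s^2}\Bigr)\Bigl(L+\frac{D(s+1)^2}2+s+1\Bigr)
   +O(\Lambda s^{9/5})\\
 &\le L+Ds^2+O(\Lambda s^{9/5}),
\end{align*}
where the last line uses $L\le Ds^4$. Minimality of $s$ gives
$s\le s_0+(L/D)^{1/4}$. Therefore
\[
 \sum_{i=1}^n\ell_{i,a_i}-L\le\sqrt{LD}+O\bigl(\Lambda(1+L/D)^{9/20}\bigr).
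\]
Multiplying by $B/n$ proves \eqref{eq:main}.

Finally, put $x=\sqrt{L/\log M}$. Since $\sqrt{LD}\le\sqrt{L\log M}-x/200$, the
total excess is at most
\[
 (1+\varepsilon)\sqrt{L\log M}
 -\bigl(\tfrac1{200}+\varepsilon\log M\bigr)x+C\Lambda(1+x^{9/10}).
\]
For $a,b>0$ we have $ax^{9/10}-bx\le a^{10}/b^9$. Together with
$1+\varepsilon\log M\le3\Lambda$, this gives \eqref{eq:eps}. If $x$ exceeds a
large universal multiple of $\Lambda^{10}$, the last two terms have a negative
sum. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussions}\label{sec:disc}

We first prove that the constant is exact, and then describe what remains open.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For $r\le B/2$, the upper bound follows from \eqref{eq:main}. For $r>B/2$, use
the last assertion of Proposition~\ref{prop:fixed} with $\gamma=\sqrt{8D/n}$,
for which $R=n/2$. The hypothesis implies that $\gamma\le\gamma_0$ eventually.
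By \eqref{eq:phi}, the total excess is at most
\[
 D/\gamma+\gamma n/8+O(\Lambda\gamma^{-0.9})
 =\sqrt{nD/2}+O\bigl(\Lambda(n/D)^{9/20}\bigr).
\]
In both cases the relative error is
$O\bigl(\frac\Lambda{\log M}(\frac{nr'}{B\log M})^{-1/20}\bigr)=o(1)$. For the
lower bound we use random experts, as in~\cite{CB}.

\medskip\noindent
\textbf{Step one. Choose a random trace.}
Put $k=\lfloor2nr'/B\rfloor-2\le n-2$, so that $k/\log M\to\infty$. Draw
$\lfloor M/2\rfloor$ independent uniform strings in $\{0,1\}^k$ and add their
complements. If $M$ is odd, repeat one string. These are the predictions on the
first $k$ coordinates. Give the experts distinct values at coordinate $n$ and
the value zero elsewhere, so that $|\F|=M$.

Let $y_1,\dots,y_k$ be independent fair bits, and let the other labels be zero.
Let $Z_j$ be the number of agreements minus the number of disagreements between
these bits and the $j$th drawn string. Every realization satisfies
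\[
 L\le\frac k2-\frac12\max_j|Z_j|+1\le\frac{nr}B .
\]

\medskip\noindent
\textbf{Step two. Estimate the best expert's advantage.}
The $Z_j$ are independent sums of $k$ fair signs. Cram\'er's
theorem~\cite[Section~XVI.7]{Feller} gives
$\mathbb P(Z_j\ge x\sqrt k)=\exp(-(1+o(1))x^2/2)$ when $x\to\infty$ and
$x=o(\sqrt k)$. Take $x=\sqrt{2(1-\varepsilon)\log M}$ with $0<\varepsilon<1$
fixed. This probability is then $M^{-1+\varepsilon+o(1)}$, so
$\max_jZ_j\ge x\sqrt k$ with probability tending to one. Hence
\[
 \E\max_j|Z_j|\ge(1-o(1))\sqrt{2k\log M}.
\]
Fix a trace for which this holds with the expectation over the labels alone.

\medskip\noindent
\textbf{Step three. Compare with an arbitrary rule.}
At each of the first $k$ coordinates, a proper rule outputs a bit that is
independent of the hidden label, whether or not it randomizes. Its expected
total normalized loss is therefore at least $k/2$. Some sample in the support
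thus has expected total excess at least
\[
 (1-o(1))\sqrt{\frac{k\log M}2}-1=(1-o(1))\sqrt{\frac{nr'\log M}B}.
\]
Multiplying by $B/n$ finishes the proof.
\end{proof}

\paragraph{The additive term.}
Conjecture~1 of~\cite{GQ} asks for coefficient one together with the additive
term $CB(\log M)/n$. When $\Lambda=O(\log M)$, Theorem~\ref{thm:main} gives this
inequality on samples with $L=O(\log M)$ or $L\ge C\log^{21}M$. In between, we
obtain coefficient one with $\log^{10}M$, or coefficient $1+\varepsilon$ with
$\varepsilon^{-9}\log M$. The conjecture as stated remains open there. We have
not optimized the exponents or the universal constant, which is very large, and
we make no claim about running time.

\paragraph{Rapidly varying losses.}
We have $\Lambda=O(\log M)$ unless both $\alpha$ and $\log n$ are
superpolynomial in $M$. In that exceptional case the bound of~\cite{GQ}, whose
total excess does not depend on $n$, can have the better order for small $L$. We
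do not know whether $\Lambda$ can always be replaced by $\log M$ in
\eqref{eq:main}.

\section*{AI use disclosure}

This paper was written by an AI system. Its proofs have not been independently
verified.

\end{document}
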